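# Byzantine-Robust Sparse Regression with Missing Covariates at Every Local Sample Size

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study $s$-sparse linear regression in dimension $p$ across $m$ nodes with $n$ records each. Each covariate is observed with probability $q$, and a fraction $\alpha$ of the nodes is Byzantine. The existing convergence guarantee needs $nq^2\gtrsim s^2\log p$, and its contamination error grows with $s$ and $p$. We prove geometric convergence under $nq^2\gtrsim\alpha+s\log(ep/s)/m$, with a contamination error free of $s$ and $p$. For bounded signal-to-noise ratio, this condition is necessary and the error is minimax optimal up to constants, for every $n\ge1$ and every $q$. The optimal aggregation rule takes exponential time. A polynomial-time rule moves the quadratic sample requirement from each node to the pooled data, and a low-degree lower bound indicates that its additional sparsity-dependent error is unavoidable.

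## 1. Introduction

A distributed study may contain many records even though each site contributes few. Missing values thin the local samples further. If each covariate is recorded with probability $q$, a node with $n$ records sees a given pair of covariates about $nq^2$ times, and this number can be less than one. Such a node cannot fit the regression alone. Pooling is then essential, but it exposes the estimate to workers that send false reports.

Wu, Liang and Shi (2026) analyze missing covariates and Byzantine workers together. Their main theorem gives sparse iterates and geometric convergence to a statistical residual. In the sub-Gaussian model, its contraction condition requires $nq^2\gtrsim s^2\log(mp)$, which is more than one node needs to estimate the coefficients by itself. With $N=mn$ and $\nu$ the scale of the corrected score, the leading residual is
$$\nu\sqrt{s\log p/N}+\nu\alpha\sqrt{s\log(mp)/n}.$$

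We determine how far both the condition and the residual can be reduced. For a well-conditioned design, it suffices that
$$nq^2\gtrsim\alpha+s\log(ep/s)/m .$$
Suppose, for illustration, that the signal norm and the noise scale are both of order $R$. Under this condition the minimax error is of order
$$R\left\{\sqrt{\frac{s\log(ep/s)}{Nq^2}}+\frac{\alpha}{\sqrt{nq^2}}+\frac{\alpha}{nq^2}\log\Big(1+\sqrt{\frac{nq^2}{\alpha}}\Big)\right\}.$$
When the condition fails, no protocol improves on the zero estimate by more than a constant factor. The last term is the main contamination cost when $nq^2\le\log^2(e/\alpha)$. It arises because attackers can imitate the few records in which a pair of covariates is observed.

The optimal rule uses a bounded, almost unbiased function of $O(\log(e/\alpha))$ block gradients from each worker. We also analyze a polynomial-time rule that uses one gradient per worker. For that rule, $nq^2\gtrsim\alpha$ and $Nq^2\gtrsim s^2\log^4(mp)$ suffice. Both rules reuse the same data in all rounds, against attackers who see those data.

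Section 2 reviews earlier work and fixes the model. Section 3 gives the algorithm and its convergence theorem. Section 4 states the error bounds and the lower bounds, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2. Related Work and Preliminaries

### 2.1 Related Work

Loh and Wainwright (2012) analyze the moment correction used here. Wang et al. (2019) sharpen its dependence on $q$, and Risebrow and Berrett (2026) prove a matching lower bound without contamination. The sampling term in our rate agrees with theirs. Hu and Reingold (2021) and Ma et al. (2024) study mean estimation with both outliers and missing entries. They show that missingness amplifies contamination, but do not treat regression or data grouped by node.

For complete data, Yin et al. (2018) prove a contamination lower bound of order $\alpha/\sqrt n$, and Qiao and Valiant (2018) obtain this rate for discrete distributions. Zhu et al. (2023) obtain dimension-free contamination terms in dense models. Tu, Liu and Mao (2023) and Wang, Zhang and Li (2026) treat sparse models by coordinatewise aggregation. The median-based bound of the latter contains $\alpha\sqrt{s/n}+\sqrt s/n$ and contracts when $n\gtrsim s\log p$. Wu, Liang and Shi (2026) is the closest work, and we adopt its model and its form of error recursion.

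Several of our tools are established:

- Hard thresholding with robust gradients follows Liu et al. (2020), with the relaxed sparsity of Jain, Tewari and Kar (2014). The use of the master's curvature follows Jordan, Lee and Yang (2019).
- Directional trimming follows Lugosi and Mendelson (2021).
- The semidefinite filter builds on Diakonikolas et al. (2019), Balakrishnan et al. (2017), and Zhu, Jiao and Steinhardt (2022). Part of its analysis uses the truncation and duality argument of Diakonikolas et al. (2022).
- The complex product in Section 3.1 and its stopping argument come from the martingale central limit theorem of McLeish (1974). We use them to build an estimator. Bahmani (2021) gives a related robust estimator based on characteristic functions.

### 2.2 Model and Attacks

Node 1 is a trusted master. The honest set $\mathcal H\ni1$ is fixed independently of the data, and its complement $\mathcal B$ has at most $b$ elements. We assume $\alpha=b/m\le\alpha_0$ for a fixed $\alpha_0<1/2$. Byzantine workers see all honest data and all earlier messages, and may send anything.

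Each honest node holds $n\ge1$ records. These are IID across records and nodes, and come from
$$Y=X^\top\theta^\star+\varepsilon,\qquad \mathbb EX=0,\quad \mathbb E\varepsilon=0,\quad \mathbb E(X\varepsilon)=0,$$
where
$$\|\theta^\star\|_0\le s,\qquad \|\theta^\star\|_2\le R,\qquad \sup_{\|v\|_2=1}\|v^\top X\|_{\psi_2}\le1,\qquad \|\varepsilon\|_{\psi_2}\le\sigma .$$
The unit bound on $X$ is a normalization. A record consists of $Y$, a mask $M$, and $Z=M\odot X$. The mask has independent Bernoulli$(q)$ coordinates and is independent of $(X,\varepsilon)$.

For $\kappa\in(0,1]$, put
$$K=s+\lceil4s/\kappa^2\rceil,\qquad k=\min(2K+s,p).$$
We assume that principal submatrices of $\Sigma=\mathbb EXX^\top$ of order at most $k$ have eigenvalues at least $\kappa$. The normalization gives $\Sigma\preceq I$. The master knows $b$ and the positive numbers $s,R,\sigma,\kappa,q$, but not $\Sigma$.

Constants $C,c>0$ depend only on $\alpha_0$ and may change between occurrences. We write $\|x\|_{(k)}$ for the Euclidean norm of the $k$ largest entries of $x$ in magnitude.

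### 2.3 Missingness Correction

The corrected gradient of one record is
$$\phi(u)=Gu-ZY/q,\qquad G=q^{-2}\{ZZ^\top-(1-q)\operatorname{diag}(ZZ^\top)\}.$$
It has mean $\Sigma(u-\theta^\star)$. Let $g_j(u)$ and $\Gamma_j$ be the averages of $\phi(u)$ and $G$ at node $j$. When $nq^2$ is small, $\Gamma_j$ can be indefinite even on sparse coordinate sets.

Each aggregation rule has a complexity parameter $D$, specified below, and we always assume $Nq^2\ge D$. Set $\bar q=0$ if $q=1$, and $\bar q=\max\{1-q,1/n,D/N\}$ otherwise. Thus $1-q\le\bar q\le1$. Define
$$\nu=\frac{\sigma}{\sqrt q}+\frac{R\sqrt{\bar q}}q,\qquad
\omega(\lambda)=\sqrt\lambda+\log\big(1+\sqrt{\lambda/\alpha}\big),\qquad
\tau=\frac{\sigma\,\omega(nq)}{nq}+\frac{R\,\omega(nq^2\bar q)}{nq^2}.$$
Note that $\tau\ge\nu/\sqrt n$. When $\alpha=0$, the products $\alpha\omega$ and $\alpha\tau$ are read as zero.

## 3. Algorithm and Theory

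### 3.1 Robust Aggregation

Fix a failure level $\delta\in(0,1)$. In each round the master has a $K$-sparse estimate $u$ and a bound $r\ge\|u-\theta^\star\|_2$. It broadcasts $u$ and forms an estimate $\widehat g$ of $\Sigma(u-\theta^\star)$ by one of two rules. Here $g_j$ denotes the received report, which is arbitrary for $j\in\mathcal B$, and $C_0$ is a sufficiently large constant.

**Product rule.** Put
$$D=k\log(ep/k)+\log(1/\delta),\qquad L=\min\{n,\lceil\log(e/\alpha)\rceil\},$$
with $L=1$ if $b=0$. We assume that $L$ divides $n$. This can be arranged by discarding at most half of the records, which changes only constants. An honest node splits its records into $L$ fixed blocks of equal size and sends
$$g_{jh}=n^{-1}\sum_{i\in\text{block }h}\phi_i(u),\qquad h=1,\dots,L.$$
The master sets $g_j=\sum_hg_{jh}$.

Let $\mathcal V$ be a union of $1/2$-nets of the unit spheres on all supports of size $k$. For $v\in\mathcal V$, let $\widetilde\mu(v)$ be the average of the numbers $v^\top g_j$ after the $b$ largest and $b$ smallest are deleted. If $b=0$, or $D>m$, or $r>\bar R:=2(q\sigma+R\sqrt{\bar q})$, set $\widehat\mu(v)=\widetilde\mu(v)$.

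Otherwise define, for $z\in\mathbb R^L$ and $y\in\mathbb R$,
$$\psi(z)=\min\{1,(2-\|z\|_2)_+\}\operatorname{Im}\prod_{h=1}^L(1+\mathrm iz_h),\qquad \Phi(y)=\operatorname{Im}(1+\mathrm iy/L)^L .$$
With $z_{jh}=\{v^\top g_{jh}-\widetilde\mu(v)/L\}/(C_0\tau)$, set
$$\widehat\mu(v)=\widetilde\mu(v)+C_0\tau\operatorname*{arg\,min}_{|y|\le1/2}\Big|\Phi(y)-\frac1m\sum_{j=1}^m\psi(z_j)\Big|.$$
In either case, return a minimizer $\widehat g$ of $\max_{v\in\mathcal V}|v^\top g-\widehat\mu(v)|$. This is a linear program of size exponential in $k\log(ep/k)$.

The product has two useful properties. By independence, its expectation depends only on the block means, however skewed the score is. Its modulus is at most $\exp(\|z\|_2^2/2)$, and $\|z\|_2$ has lighter tails than the sum of the blocks. The cutoff can therefore bound each worker's influence at little cost in bias.

**Filter rule.** Each node sends only $g_j$. Put
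$$\ell=\log(emp/\delta),\qquad D=k\ell,\qquad V=1+\frac{k\ell^2}{\sqrt{\min(m,Nq^2)}},$$
and let
$$\mathcal X=\Big\{H\succeq0:\ \operatorname{tr}H\le1,\ \sum_{l,l'}|H_{ll'}|\le k\Big\},\qquad \|x\|_H^2=x^\top Hx .$$
Start with weights $\pi_j=1$ and repeat the following steps.

1. Compute the weighted mean $\bar g$. Find $H\in\mathcal X$ that maximizes $\sum_j\pi_jt_j$ to within a factor of two, where $t_j=\|g_j-\bar g\|_H^2$.
2. If $\sum_j\pi_jt_j\le C_0mV(\nu+r/q)^2/n$, return $\widehat g=\bar g$.
3. Otherwise multiply each positive $\pi_j$ by $1-t_j/\max_{i:\pi_i>0}t_i$.

Every update sets a weight to zero, so the rule solves at most $m$ semidefinite programs.

### 3.2 Iterative Updates

Let $\mathrm{HT}_K$ keep the $K$ largest entries of a vector in magnitude and set the others to zero. Start from $\theta_0=0$. In round $t$, compute $\widehat g$ with $u=\theta_{t-1}$ and $r=R_{t-1}$. Put $x^{(0)}=u$ and take $J$ steps at the master:
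$$x^{(i+1)}=\mathrm{HT}_K\{x^{(i)}-\widehat g-\Gamma_1(x^{(i)}-u)\},\qquad \theta_t=x^{(J)}.$$
The matrix $\Gamma_1$ plays no role when $J=1$. The radii are
$$R_t=\rho^tR+\frac{12A}\kappa(1-\rho^t),\tag{3.1}$$
with $A$ and $\rho$ given below. If $12A/\kappa\ge R$, the master simply keeps $\theta_t=0$.

### 3.3 Sparse Convergence

Fix $A,B>0$. Let $\mathcal E$ be the event, determined by the honest data, that
$$\|\widehat g-\Sigma(u-\theta^\star)\|_{(k)}\le A+Br\tag{3.2}$$
for all $r\le R$, all $K$-sparse $u$ with $\|u-\theta^\star\|_2\le r$, and all Byzantine reports.

**Theorem 1 (Sparse convergence).** *Suppose $B\le\kappa/26$. On $\mathcal E$, every iterate is $K$-sparse and $\|\theta_t-\theta^\star\|_2\le R_t$ for all $t$, in each of the following cases.*

*(i) $J=1$ and $\rho=1-\kappa/4$.*

*(ii) $J\ge4\kappa^{-1}\log(\kappa/B)$ and $\rho=13B/\kappa$, provided $\|(\Gamma_1-\Sigma)x\|_{(k)}\le B\|x\|_2$ for every $k$-sparse $x$.*

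Part (i) assumes nothing about any local curvature matrix. Part (ii) gives faster convergence when the master has a large sample. The main work is to establish (3.2) with the smallest possible $A$ when $n$ is small.

## 4. Statistical Accuracy

### 4.1 Score Moments

Say that a centered variable $\zeta$ has *type* $(a,\beta)$ if $\mathbb E|\zeta|^d\le d!\,\beta a^d$ for every integer $d\ge2$. A typical example has size $a$ with probability $\beta$ and is zero otherwise.

**Lemma 1 (Score moments).** *For a unit vector $v$ and $e=u-\theta^\star$,*
$$v^\top\{\phi(u)-\Sigma e\}=\zeta_1+\zeta_2+\zeta_3,$$
*where $\zeta_1+\zeta_2=v^\top\phi(\theta^\star)$. The three terms have types*
$$(C\sigma/q,\ q),\qquad (CR/q^2,\ q^2\bar q),\qquad (C\|e\|_2/q^2,\ q^2).$$

A node thus has effective sample size $nq$ for the response noise and $nq^2$ for the curvature.

### 4.2 Statistical Error

**Theorem 2 (Product rule).** *Suppose*
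$$Nq^2\ge CD/\kappa^2,\qquad nq^2\ge C\alpha/\kappa^2 .$$
*Then $\mathcal E$ has probability at least $1-\delta$ with*
$$A=C\{\nu\sqrt{D/N}+\alpha\tau\},\qquad B=\frac Cq\{\sqrt{D/N}+\sqrt{\alpha/n}\}\le\frac\kappa{26}.$$
*In particular, with $J=1$, simultaneously for all rounds and attacks,*
$$\|\theta_t-\theta^\star\|_2\le(1-\kappa/4)^tR+\frac C\kappa\Big\{\nu\sqrt{\frac DN}+\alpha\tau\Big\}.$$

**Theorem 3 (Filter rule).** *Let $\eta=\sqrt{k\ell/N}+\sqrt{\alpha V/n}$ and suppose $\eta\le c\kappa q$. Then $\mathcal E$ has probability at least $1-\delta$ with $A=C\nu\eta$ and $B=C\eta/q\le\kappa/26$. In particular, with $J=1$, simultaneously for all rounds and attacks,*
$$\|\theta_t-\theta^\star\|_2\le(1-\kappa/4)^tR+\frac{C\nu}\kappa\Big\{\sqrt{\frac{k\ell}N}+\sqrt{\frac{\alpha V}n}\Big\}.$$

If also $nq^2\ge CD/\kappa^2$, then in either theorem we may add $C\sqrt{D/(nq^2)}$ to $B$ and use Theorem 1(ii), with the same probability. For fixed $\kappa$, the product rule then has $\rho\lesssim\sqrt{s\ell/(nq^2)}$. The contraction factor of Wu, Liang and Shi (2026) is of order $s\sqrt{\ell/(nq^2)}$.

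Table 1 compares the worst-case guarantees for fixed $\kappa$ and $\delta$.

*Table 1. Sample conditions and contamination terms.*

| Method | Sufficient order of $nq^2$ | Contamination term | Polynomial time |
|---|---|---|---|
| Wu, Liang and Shi (2026) | $s^2\ell$ | $\nu\alpha\sqrt{s\ell/n}$ | Yes |
| Filter rule | $\alpha V+s\ell/m$ | $\nu\sqrt{\alpha V/n}$ | Yes |
| Product rule | $\alpha+s\log(ep/s)/m$ | $\alpha\tau$ | No |

The filter condition holds whenever $nq^2\gtrsim\alpha$ and $Nq^2\gtrsim s^2\ell^4$. If $nq^2\ge1$, it reads
$$nq^2\gtrsim\alpha+s\ell/m+\alpha s\ell^2/\sqrt m ,$$
which is at most linear in $s$ for any number of nodes. The earlier trimming bound, where it applies, can still be smaller than the filter bound, for example when $\alpha$ is very small. Both bounds are computed from the inputs, so the master can run the method with the smaller one.

### 4.3 Lower Bounds

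Let $\mathcal M$ be the infimum of all $x$ for which some protocol satisfies $\mathbb P(\|\widehat\theta-\theta^\star\|_2>x)\le1/4$ under every distribution and attack of Section 2.2. Protocols may use unlimited communication and computation. Put
$$\Psi(x)=\sqrt{\frac{s\log(ep/s)}{Nx}}+\frac\alpha{\sqrt{nx}}+\frac\alpha{nx}\log\Big(1+\sqrt{\frac{nx}\alpha}\Big).$$

**Theorem 4 (Minimax rate).** *There is an absolute $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$, $2\le s\le p/8$ and $R\le\sigma$, then for all $m,n\ge1$, $q\in(0,1]$ and $b\le\alpha_0m$,*
$$\mathcal M\asymp\min\{R,\ \sigma\Psi(q)+R\,\Psi(q^2)\}.$$
*The implied constants depend only on $\kappa$ and $\alpha_0$.*

If either condition of Theorem 2 fails, then $\Psi(q^2)\gtrsim1$ and $\mathcal M\asymp R$. Both conditions are therefore necessary up to constants. The filter rule also attains $\mathcal M$ when $\alpha$ is a positive constant, $nq^2\ge1$ and $m\ge s^2\ell^4$.

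The next result concerns the part of the filter error that grows with $s$.

**Theorem 5 (Low-degree bound).** *Let $\kappa\le\kappa_0$, $R\le\sigma$, $s\ge2$, $p\ge s^2$, $b\ge\sqrt m$, $nq^2\ge1$ and $d\ge1$. There are two laws for the records of all nodes with the following properties.*

*Under $\mathbb P_0$, all nodes are honest and follow a fixed distribution in the model, with coefficient $\theta^0$. Under $\mathbb P_1$, each worker independently holds fabricated records with probability $\alpha/20$. The other nodes follow a randomly chosen distribution in the model, whose coefficient satisfies*
$$\|\theta^\star-\theta^0\|_2\ge c\min\Big\{R,\ \Big(\frac\sigma{\sqrt q}+\frac Rq\Big)\sqrt{\frac{\alpha s}{dn\sqrt m}}\Big\}.$$
*Every polynomial $f$ of degree at most $d$ in the records satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le Csp^{-1/2}(\operatorname{Var}_0f)^{1/2}.$$

The attack under $\mathbb P_1$ respects the budget $b$ with probability at least $0.95$. An estimator with error below half this separation would therefore distinguish the two laws, whereas polynomials of degree $d$ do not separate them when $p\gg s^2$. For polylogarithmic $d$, the separation matches the term $\nu\sqrt{\alpha(V-1)/n}$ up to logarithms.

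Such a bound is standard evidence of computational hardness (Kunisky, Wein and Bandeira, 2022), but it is not a lower bound for all polynomial-time algorithms. It extends to grouped and incomplete data the quadratic barrier studied by Diakonikolas, Kane and Stewart (2017) and Brennan and Bresler (2020). As in their work, the attack cancels the first moment of the signal.

## 5. Discussion

The relevant local sample size is $nq^2$, the number of times a node observes a pair of covariates. Once the pooled sample is large enough, this number need only exceed a multiple of the Byzantine fraction. With $J=1$ the master needs no data of its own. For unequal sample sizes, the upper bounds therefore apply to any fixed group of $m'\ge b/\alpha_0$ nodes that hold at least $n'$ records each.

Several questions remain open. The polynomial-time bound has $\sqrt\alpha$ where the minimax rate is nearly linear in $\alpha$, and we do not close this gap. The dependence on $\kappa$ has not been optimized. The lower bounds assume $R\le\sigma$, and they use the fact that the model requires the noise only to be uncorrelated with $X$. Faster rates may hold for Gaussian data or for very small noise.

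# Supplementary Material

## S1. Guide and Notation

Section S2 proves the upper bounds, and Section S3 proves the lower bounds. Throughout, $e=u-\theta^\star$. We use volumetric bounds for nets, symmetrization and contraction, the minimax theorem, and the inequalities of Fano and Pinsker. We also use three specific facts.

**(F1)** A variable of type $(a,\beta)$ satisfies $\mathbb Ee^{t\zeta}\le\exp(2\beta a^2t^2)$ for $|t|\le1/(2a)$, by series expansion. Hence a sum of $n$ independent copies exceeds $Ca(\sqrt{n\beta x}+x)$ in absolute value with probability at most $2e^{-x}$.

**(F2)** For every vector $x$, $\cosh\|x\|_2\le\prod_h\cosh x_h$. Indeed, $z\mapsto\log\cosh\sqrt z$ is concave and vanishes at zero, so it is subadditive.

**(F3)** Let $W=\sup_f\sum_jf(\xi_j)$, where the $\xi_j$ are independent and the functions of a separable class take values in $[0,\Lambda]$. Then $\mathbb P(W>2\mathbb EW+\Lambda x)\le e^{-x}$. This follows from the self-bounding inequality of Boucheron, Lugosi and Massart (2013, Theorem 6.12).

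## S2. Proofs of Main Results

### S2.1 Outer Recursion

*Proof of Theorem 1.* We may assume $12A/\kappa<R$, so that $R_t\le R$ for all $t$. Let $x$ be $K$-sparse and consider $z=x-\Sigma(x-\theta^\star)-\Delta$. Let $I$ be the index set kept by $\mathrm{HT}_K$, let $\mathcal S=\operatorname{supp}\theta^\star$, and put $U=I\cup\mathcal S$. Discarded entries are no larger than kept entries, so
$$\|\mathrm{HT}_K(z)-z_U\|_2^2=\sum_{l\in\mathcal S\setminus I}z_l^2\le\frac s{K-s}\sum_{l\in I\setminus\mathcal S}z_l^2\le\frac{\kappa^2}4\|(z-\theta^\star)_U\|_2^2 .$$
The set $U\cup\operatorname{supp}x$ has at most $k$ elements. Thus $\|(z-\theta^\star)_U\|_2\le(1-\kappa)\|x-\theta^\star\|_2+\|\Delta\|_{(k)}$, and
$$\|\mathrm{HT}_K(z)-\theta^\star\|_2\le(1-\kappa/2)\|x-\theta^\star\|_2+\tfrac32\|\Delta\|_{(k)}.\tag{S.1}$$

Suppose $\|e\|_2\le r=R_{t-1}$. In case (i), (S.1) and (3.2) bound the new error by $(1-\kappa/4)r+3A/2\le R_t$.

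In case (ii), the perturbation at step $i$ is
$$\Delta=\widehat g-\Sigma e+(\Gamma_1-\Sigma)\{(x^{(i)}-\theta^\star)-e\}.$$
Its norm is at most $A+2Br+B\|x^{(i)}-\theta^\star\|_2$. Iterating (S.1) gives
$$\|\theta_t-\theta^\star\|_2\le(1-\kappa/4)^Jr+6(A+2Br)/\kappa\le\rho r+6A/\kappa\le R_t ,$$
where the last step uses $\rho\le1/2$. Induction on $t$ completes the proof. ∎

### S2.2 Score Identities

*Proof of Lemma 1.* Expanding $\phi$ gives the decomposition with
$$\zeta_1=-\frac{\varepsilon\,v^\top Z}q,\qquad \zeta_2=\frac1{q^2}\sum_{l\ne l'}v_lM_lX_l\,\theta^\star_{l'}(M_{l'}-q)X_{l'},\qquad \zeta_3=v^\top(G-\Sigma)e .$$
Each term is centered. For $d\ge2$ and a fixed vector $a$,
$$\mathbb E\|a\odot M\|_2^d\le q\|a\|_2^d,\qquad \mathbb E\|a\odot(M-q\mathbf 1)\|_2^d\le q(1-q)\|a\|_2^d.\tag{S.2}$$
Both bounds are equalities at $d=2$, and both random norms are at most $\|a\|_2$.

By Cauchy–Schwarz, a product of two variables with $\psi_2$ norms $a_1,a_2$ has $d$th absolute moment at most $(Cda_1a_2)^d$. Conditioning on $M$ and using (S.2) gives $\mathbb E|\zeta_1|^d\le q(Cd\sigma/q)^d$.

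For a uniformly random subset $I$ of the coordinates,
$$\sum_{l\ne l'}a_la'_{l'}=4\,\mathbb E_I\Big(\sum_{l\in I}a_l\Big)\Big(\sum_{l'\notin I}a'_{l'}\Big).$$
Apply this identity and Jensen's inequality to $\zeta_2$, and condition on $I$ and $M$. The masks on $I$ and on its complement are independent, so (S.2) yields
$$\mathbb E|\zeta_2|^d\le q^2(1-q)(CdR/q^2)^d .$$

The same argument bounds the $d$th moment of the off-diagonal part of $v^\top Ge$ by $q^2(Cd\|e\|_2/q^2)^d$. Given $M$, the diagonal part $q^{-1}\sum_lv_le_lM_lX_l^2$ has $L^d$ norm at most $Cd\|e\|_2\|v\odot M\|_2/q$. Its $d$th moment is at most $q(Cd\|e\|_2/q)^d\le q^2(Cd\|e\|_2/q^2)^d$. Centering and the bound $d^d\le d!\exp(d)$ change only $C$. ∎

Put $\beta=q^2\bar q$ if $q<1$, and $\beta=1$ if $q=1$. Considering $q\le1/2$ and $q>1/2$ separately shows that
$$N\beta\ge D/4,\qquad N\beta\ge\min(m,Nq^2)/4.\tag{S.3}$$
For one record, form the $p\times(1+p)$ matrix $\Xi=[\phi(\theta^\star)/\nu,\ q(G-\Sigma)]$. Then
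$$\phi(u)-\Sigma e=\Xi w,\qquad w=(\nu,e/q),\qquad \|w\|_2\le\nu+r/q.\tag{S.4}$$
Lemma 1 shows that $v^\top\Xi w$ has type $(C\beta^{-1/2},\beta)$ for all vectors $v,w$ of norm at most one.

We can now justify the use of Theorem 1(ii) in Section 4.2. Apply (F1) to $\zeta_3$ with $x=CD$, over $1/4$-nets of $k$-sparse unit vectors $v$ and $e$. If $nq^2\ge D$, then with probability at least $1-\delta/10$, every $k$-sparse $x$ satisfies $\|(\Gamma_1-\Sigma)x\|_{(k)}\le C\sqrt{D/(nq^2)}\|x\|_2$.

### S2.3 Concentration

Call $v$ and $w$ *admissible* if both have norm at most one, $v$ is $k$-sparse, and the last $p$ coordinates of $w$ form a $k$-sparse vector. For $j\in\mathcal H$, let $x_j(v,w)\in\mathbb R^L$ collect the block sums of $n^{-1/2}v^\top\Xi w$. For the filter rule take $L=1$. Write $|x|_*=|\sum_hx_h|+\|x\|_2$.

**Lemma S1 (Uniform deviations).** *Let $F$ be a fixed function that is 1-Lipschitz for $|\cdot|_*$. Put $F_j=F\{x_j(v,w)+y\mathbf 1/L\}$. With probability at least $1-\delta/10$,*
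$$\Big|\sum_{j\in\mathcal H}(F_j-\mathbb EF_j)\Big|\le C\sqrt{mD}$$
*for all admissible $v,w$ and all $|y|\le1$.*

*Proof.* Take two parameter triples whose three components each differ by at most $\epsilon$ in norm. Let $W$ be the corresponding increment of $F_j$, and $\Delta$ that of $x_j$. Then
$$|W|\le\Big|\sum_h\Delta_h\Big|+\|\Delta\|_2+2\epsilon .$$
The $\Delta_h$ are independent block sums of variables of type $(C\epsilon(n\beta)^{-1/2},\beta)$. Symmetrization, convexity of $\cosh$, (F1) and (F2) give
$$\mathbb Ee^{t(W-\mathbb EW)}\le\mathbb E\cosh(2tW)\le\exp(Ct^2\epsilon^2),\qquad |t|\epsilon\le c\sqrt{n\beta}.$$
The centered increments summed over $\mathcal H$ therefore exceed $C\epsilon(\sqrt{mx}+x/\sqrt{n\beta})$ in absolute value with probability at most $2e^{-x}$.

For $i\ge1$, the parameter set has a $2^{-i}$-net with at most $\exp(CiD)$ points. Use the origin, where the process vanishes, as the net for $i=0$. Apply the increment bound with $x=C'iD$ to all pairs from nets $i-1$ and $i$ at distance at most $3\cdot2^{-i}$. By (S.3), $D/\sqrt{n\beta}\le2\sqrt{mD}$, so each such increment is at most $Ci2^{-i}\sqrt{mD}$. For large $C'$, the failure probabilities sum to at most $\delta/10$. Summing over $i$ and using continuity proves the lemma. ∎

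Let $\xi_j(w)=n^{-1/2}\sum_i\Xi_iw$, where the sum is over the records of node $j$. For fixed $a\in(0,1]$, the lemma gives the uniform bounds
$$\Big|\sum_{j\in\mathcal H}v^\top\xi_j(w)\Big|\le C\sqrt{mD},\qquad
\sum_{j\in\mathcal H}c_j|v^\top\xi_j(w)|\le C(m\sqrt a+\sqrt{mD}).\tag{S.5}$$
The second holds for all $c_j\in[0,1]$ with $\sum_jc_j\le am$. To obtain it, take $F(x)=(|\sum_hx_h|-a^{-1/2})_+$ and $y=0$. Its mean is at most $\sqrt a\,\mathbb E(v^\top\xi_j)^2\le C\sqrt a$, and $|v^\top\xi_j|\le a^{-1/2}+F(x_j)$.

Each of Theorems 2 and 3 uses fewer than ten events of failure probability $\delta/10$.

### S2.4 Product Rule

**Lemma S2 (Block tails).** *Let $\alpha>0$. Split $n$ IID variables of type $(1,\beta')$, with $0<\beta'\le1$, into the $L$ blocks of Section 3.1. Let $Q$ be the Euclidean norm of the vector of block sums. With $\lambda=n\beta'$,*
$$\mathbb E\{Q-C\omega(\lambda)\}_+\le C\alpha\,\omega(\lambda).$$

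*Proof.* Write $\omega=\omega(\lambda)$. If $\lambda\le\alpha$, then $\omega\ge\frac12\sqrt{\lambda/\alpha}$, and
$$\mathbb E(Q-\omega)_+\le\mathbb EQ^2/\omega\le2\lambda/\omega\le8\alpha\omega .$$

If $\alpha<\lambda\le1$, then (F1) and (F2) give $\mathbb E\cosh(Q/2)-1\le e^{\lambda/2}-1\le\lambda$. Thus $\mathbb P(Q>t)\le4\lambda e^{-t/2}$ for $t\ge4$. Since $\omega\ge\max\{\log2,\frac12\log(\lambda/\alpha)\}$,
$$\mathbb E(Q-6\omega)_+\le8\lambda e^{-3\omega}\le8\alpha\le12\alpha\omega .$$

Finally let $\lambda>1$ and put $L_0=\log(e/\alpha)$, so that $\omega\ge(\sqrt\lambda+L_0)/2$. By (F1), the absolute block sums are stochastically dominated by $C(\sqrt{\lambda E_h/L}+E_h)$, where the $E_h-\log2$ are independent standard exponentials. With $S=\sum_hE_h$, we can therefore couple the variables so that
$$Q\le C(\sqrt{\lambda S/L}+S)\le C\omega(1+S/L_0).$$
The second inequality holds because either $L\ge L_0$, or $L=n$ and $\lambda/L\le1$. Now $\mathbb Ee^{S/2}=(2\sqrt2)^L\le8^{L_0}$. Hence $\mathbb E(S-7L_0)_+\le2e^{-7L_0/2}8^{L_0}\le\alpha$, which proves the claim. ∎

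**Lemma S3 (Truncated product).** *The function $\psi$ is bounded by $e^2$ and is $C$-Lipschitz for $|\cdot|_*$. Also $\Phi'\ge1/3$ on $[-1/2,1/2]$. If $z$ has independent integrable coordinates with common mean $y/L$, where $|y|\le1/2$, then*
$$|\mathbb E\psi(z)-\Phi(y)|\le C\,\mathbb E(\|z-\mathbb Ez\|_2-1/4)_+ .$$

*Proof.* Put $\Pi_h=\prod_{i\le h}(1+\mathrm iz_i)$, so that $|\Pi_h|\le\exp(\frac12\sum_{i\le h}z_i^2)$. The derivative of $\Pi_L$ in direction $\Delta$ is
$$\mathrm i\,\Pi_L\Big\{\sum_h\Delta_h-\sum_h\frac{\mathrm iz_h\Delta_h}{1+\mathrm iz_h}\Big\}.$$
On $\|z\|_2\le2$, its modulus is at most $2e^2|\Delta|_*$. The cutoff is 1-Lipschitz and vanishes outside this ball, which proves the claims about $\psi$. Next,
$$\Phi'(y)=\operatorname{Re}(1+\mathrm iy/L)^{L-1}\ge2-e^{|y|}\ge1/3 .$$

Let $a=1+\mathrm iy/L$. The sequence $\Pi_h/a^h$ is a martingale with mean one. Let $T$ be the first $h$ with $\sum_{i\le h}z_i^2>1$, or $L$ if there is none. Optional stopping gives
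$$\Phi(y)=\mathbb E\operatorname{Im}(\Pi_Ta^{L-T}).$$
When $\|z\|_2\le1$, the integrand equals $\psi(z)$. Otherwise its absolute value is at most $e^{1/2}(1+\|z\|_2)e^{1/8}\le4\|z\|_2$. Therefore
$$|\mathbb E\psi(z)-\Phi(y)|\le C\,\mathbb E\big[\|z\|_2\mathbf 1\{\|z\|_2>1\}\big]\le4C\,\mathbb E(\|z\|_2-3/4)_+ .$$
The result follows from $\|\mathbb Ez\|_2\le1/2$. ∎

*Proof of Theorem 2.* Write $\mu=v^\top\Sigma e$. The definition of $\widehat g$ and the net property give
$$\|\widehat g-\Sigma e\|_{(k)}\le4\max_{v\in\mathcal V}|\widehat\mu(v)-\mu| .$$
It remains to bound the error in each direction.

*Trimmed estimate.* Center the reports $v^\top g_j$ at $\mu$. At most $2b$ honest values are deleted. If $i$ Byzantine values are kept, then each deleted tail contains at least $i$ honest values. The sum of the kept Byzantine values therefore lies between two sums of $i$ honest values. Apply (S.4) and (S.5) with $a=2\alpha$, using only the first bound if $b=0$. Since $m-2b\ge(1-2\alpha_0)m$,
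$$|\widetilde\mu(v)-\mu|\le C(\nu+r/q)(\sqrt{D/N}+\sqrt{\alpha/n}).\tag{S.6}$$

If $b=0$ or $D>m$, then $\alpha/n\le D/N$, and (S.6) gives (3.2). If $\bar R<r\le R$, then $\bar q<1/4$, so $q>3/4$ and $\nu\le\bar R<r$. The right side of (S.6) is then absorbed into $Br$.

*Refined estimate.* In the remaining case $r\le\bar R$, so $\nu+r/q\le3\nu$. Since $D\le m$, (S.6) gives $|\widetilde\mu-\mu|\le s_0:=C_1\nu/\sqrt n$ for a constant $C_1\ge3$. Take $C_0\ge2C_1$. Then $y=(\mu-\widetilde\mu)/(C_0\tau)$ lies in $[-1/2,1/2]$. For honest $j$, with $w$ from (S.4),
$$z_j=\frac{s_0}{C_0\tau}\Big\{x_j\Big(v,\frac w{C_1\nu}\Big)+\frac{\mu-\widetilde\mu}{s_0}\,\frac{\mathbf 1}L\Big\}.$$
Apply Lemma S1 to the fixed $C$-Lipschitz function $x\mapsto(C_0\tau/s_0)\psi\{s_0x/(C_0\tau)\}$. This gives
$$\frac1m\Big|\sum_{j\in\mathcal H}\{\psi(z_j)-\mathbb E\psi(z_j)\}\Big|\le\frac{C\nu}\tau\sqrt{\frac DN}.$$
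Here the expectation treats $u$ and $\widetilde\mu$ as fixed. The bound is uniform in both, so it covers their data-dependent values.

To bound the bias, apply Lemma S2 to each of the three terms in Lemma 1. On the scale of the reports, the first two have thresholds summing to at most $C\tau$. The third has threshold at most a constant times
$$\frac{\bar R\,\omega(nq^2)}{nq^2}=\frac{2\sigma\,\omega(nq^2)}{nq}+\frac{2R\sqrt{\bar q}\,\omega(nq^2)}{nq^2}\le2\tau .$$
We used that $\omega$ is increasing, and that $\sqrt{\bar q}\,\omega(\lambda)\le\omega(\bar q\lambda)$ by concavity of the logarithm. The triangle inequality now gives
$$\mathbb E(C_0\tau\|z_j-\mathbb Ez_j\|_2-C\tau)_+\le C\alpha\tau ,$$
where $C$ does not depend on $C_0$. For large $C_0$, Lemma S3 yields $|\mathbb E\psi(z_j)-\Phi(y)|\le C\alpha$.

Each Byzantine report changes the average of $\psi$ by at most $C/m$. Altogether,
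$$\Big|\frac1m\sum_j\psi(z_j)-\Phi(y)\Big|\le C\Big(\alpha+\frac\nu\tau\sqrt{\frac DN}\Big).$$
Since $\Phi'\ge1/3$, the minimizer in the definition of $\widehat\mu$ differs from $y$ by at most six times this amount. Hence $|\widehat\mu(v)-\mu|\le C(\alpha\tau+\nu\sqrt{D/N})$, which proves (3.2). The sample conditions ensure $B\le\kappa/26$. ∎

### S2.5 Filter Rule

Put $\gamma=(1-2\alpha_0)/4$.

**Lemma S4 (Stable honest subset).** *There is a constant $C_2$ such that the following holds with probability at least $1-3\delta/10$. For every admissible $w$, some $\mathcal G\subseteq\mathcal H$ satisfies*
$$|\mathcal H\setminus\mathcal G|\le\min(C_2D,\gamma m),\qquad \sup_{H\in\mathcal X}\sum_{j\in\mathcal G}\|\xi_j(w)\|_H^2\le CmV .$$

*Proof.* Write $\xi_j(w)=\bar\Xi_jw$. Every entry of $\bar\Xi_j$ has second moment at most $C$. Markov's inequality gives $\sum_j\|\bar\Xi_j\|_F^2\le Cmp^2/\delta$ with probability at least $1-\delta/10$. Since $\|x\|_H\le\|x\|_2$, it suffices to treat a $(\sqrt\delta/p)$-net of admissible vectors $w$. This net has at most $e^{CD}$ points.

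Fix a point of the net and write $\xi_j=\xi_j(w)$. We make each failure probability below at most $e^{-C'D}$, with $C'$ large enough that the union bound costs at most $\delta/10$. Put $\varsigma=C\ell\{1+(n\beta)^{-1/2}\}$. By (F1) and (S.3),
$$\mathbb P(\|\xi_j\|_\infty>\varsigma)\le1/m,\qquad k\ell\varsigma\sqrt m\le CmV.\tag{S.7}$$

*Many nodes.* Let $\widetilde\xi_j=\xi_j\mathbf 1\{\|\xi_j\|_\infty\le\varsigma\}$. A Chernoff bound shows that $\widetilde\xi_j\ne\xi_j$ for at most $CD$ nodes, with the required probability. Set $\Lambda=mV/D$ and
$$W=\sup_{H\in\mathcal X}\sum_{j\in\mathcal H}\min(\|\widetilde\xi_j\|_H^2,\Lambda).$$
We have $\mathbb E\|\xi_j\|_H^2\le C$ because $\operatorname{tr}H\le1$. With independent random signs $\epsilon_j$, symmetrization, contraction and the sub-Gaussian maximal inequality give
$$\mathbb EW\le Cm+Ck\,\mathbb E\max_{l,l'}\Big|\sum_j\epsilon_j\widetilde\xi_{jl}\widetilde\xi_{jl'}\Big|
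\le Cm+Ck\sqrt\ell\,\varsigma\,\mathbb E\max_l\Big(\sum_j\xi_{jl}^2\Big)^{1/2}.$$
By (F1) and (F2), $\mathbb E\cosh\{t(\sum_j\xi_{jl}^2)^{1/2}\}\le e^{Cmt^2}$ for $0\le t\le c\sqrt{n\beta}$. The choice $t=c'\sqrt{\ell/m}$ is allowed by (S.3), and it bounds the last expectation by $C\sqrt{m\ell}$. Thus $\mathbb EW\le CmV$ by (S.7), and (F3) gives $W\le CmV$ with the required probability.

For each $H$, at most $W/\Lambda\le CD$ of the numbers $\|\widetilde\xi_j\|_H^2$ exceed $\Lambda$. Giving these weight zero shows that
$$\max_{H\in\mathcal X}\ \min_{c_j\in[0,1],\ \sum_j(1-c_j)\le CD}\ \sum_jc_j\|\widetilde\xi_j\|_H^2\le CmV .$$
By the minimax theorem, one weight vector works for all $H$. Keep the nodes with $c_j\ge1/2$ and $\widetilde\xi_j=\xi_j$. At most $C_2D$ nodes are lost, for a constant $C_2$. This proves the lemma when $C_2D\le\gamma m$.

*Few nodes.* Now suppose $m<C_2D/\gamma$, so that we cannot afford to delete $C_2D$ nodes. Put $k_0=\lceil k/m\rceil$ and $x=Ck_0\ell$. A net argument and (F1) show that
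$$\|\xi_j\|_{(k_0)}\le C(\sqrt x+x/\sqrt{n\beta})$$
except with probability $e^{-x}$. Let $\mathcal G$ be the honest nodes that satisfy this bound. More than $\gamma m$ nodes fail it with probability at most $2^me^{-\gamma mx}\le e^{-C'D}$.

For $j\in\mathcal G$, write $\xi_j=\xi_j'+\xi_j''$, where $\xi_j''$ holds the $k_0-1$ largest entries. Then
$$\|\xi_j'\|_\infty\le C\varsigma,\qquad \|\xi_j''\|_2^2\le CD/m .$$
This is immediate if $k_0=1$. If $k_0\ge2$, then $x\le CD/m\le Cn\beta$, so $\|\xi_j\|_{(k_0)}^2\le Ck_0\ell\le CD/m$, and both bounds follow. Since $\|\xi_j\|_H^2\le\|\xi_j'\|_\infty\|H\xi_j\|_1+\|\xi_j''\|_2\|\xi_j\|_H$, we obtain
$$\|\xi_j\|_H^2\le C\varsigma\|H\xi_j\|_1+CD/m.\tag{S.8}$$

Let $H_l$ denote the rows of $H$, and let $g$ be standard Gaussian. Every sign vector $\epsilon$ has $\|\epsilon\|_H\le\sqrt k$. Hence
$$\sum_l\|H_l\|_2\le C\,\mathbb E\|Hg\|_1=C\,\mathbb E\max_\epsilon\epsilon^\top Hg\le C\sqrt k\,\mathbb E\|g\|_H\le C\sqrt k .$$
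Sort each row by magnitude and cut it into pieces of length $k$. This writes $H_l$ as a sum of $k$-sparse vectors whose Euclidean norms total at most $\|H_l\|_2+\|H_l\|_1/\sqrt k$. Over all rows, the norms total at most $C\sqrt k$. The second bound in (S.5), with $a=1$, therefore gives
$$\sum_{j\in\mathcal H}\|H\xi_j\|_1\le C\sqrt k\,(m+\sqrt{mD})\le Ck\sqrt{m\ell}.$$
Summing (S.8) over $\mathcal G$ gives at most $C\varsigma k\sqrt{m\ell}+CD\le CmV$. ∎

*Proof of Theorem 3.* Normalize the reports as $y_j=\sqrt n\,(g_j-\Sigma e)/(\nu+r/q)$. By (S.4), the honest ones equal $\xi_j(w)$ for an admissible $w$. Take $\mathcal G$ from Lemma S4, and let $\mathcal G^c$ be its complement among all $m$ nodes. Then $|\mathcal G|-|\mathcal G^c|\ge2\gamma m$.

We show by induction that the filter removes no more weight from $\mathcal G$ than from $\mathcal G^c$. While this holds,
$$\pi(\mathcal G)-\pi(\mathcal G^c)\ge2\gamma m,\qquad\text{so}\qquad \pi(\mathcal G^c)\le(1-2\gamma)\pi(\mathcal G).$$
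Let $\bar y$ and $\bar y_{\mathcal G}$ be the weighted means over all nodes and over $\mathcal G$. Let $T_1$ and $T_2$ be the sums of $\pi_j\|y_j-\bar y\|_H^2$ over $\mathcal G$ and over $\mathcal G^c$. We have
$$\pi(\mathcal G)(\bar y_{\mathcal G}-\bar y)=-\sum_{j\in\mathcal G^c}\pi_j(y_j-\bar y).$$
Cauchy–Schwarz and Lemma S4 give
$$T_1\le CmV+\pi(\mathcal G)\|\bar y_{\mathcal G}-\bar y\|_H^2\le CmV+(1-2\gamma)T_2 .$$
If $T_1>T_2$, then $T_1+T_2\le CmV/\gamma$, and the filter stops when $C_0$ is large. Every update therefore has $T_1\le T_2$. The weights removed from the two sets are proportional to $T_1$ and $T_2$, which completes the induction.

At termination, use the identity
$$\pi(\mathcal H)\,\bar y=\sum_{j\in\mathcal H}\pi_jy_j+\sum_{j\in\mathcal B}\pi_j(y_j-\bar y).$$
The total removed weight is at most $2|\mathcal G^c|\le am$, where $a=2\alpha+2\min(C_2D/m,\gamma)$. By (S.5), the first sum has $\|\cdot\|_{(k)}$ norm at most $C(m\sqrt\alpha+\sqrt{mD})$.

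For a $k$-sparse unit vector $v$, we have $vv^\top\in\mathcal X$. The stopping rule and Cauchy–Schwarz thus bound the norm of the second sum by $\sqrt{2C_0bmV}$. Since $\pi(\mathcal H)\ge2\gamma m$,
$$\|\bar y\|_{(k)}\le C(\sqrt{D/m}+\sqrt{\alpha V}).$$
Undoing the normalization gives $\|\widehat g-\Sigma e\|_{(k)}\le C(\nu+r/q)\eta$, which is (3.2). ∎

## S3. Proofs of Lower Bounds

### S3.1 Reductions

Put $\varrho=R/(4\sigma)\le1/4$, and index the covariates by $0,\dots,p-1$, with basis vectors $e_l$. We construct centered laws of $(x,y)$ with three properties:

- the joint sub-Gaussian scale is at most an absolute constant $C_*$;
- the covariance of $x$ is at least $I/2$;
- the least-squares coefficient $\theta$ is $s$-sparse and has norm at most $4\varrho$.

Then $X=x/C_*$ and $Y=\sigma y/(2C_*)$ belong to the model, with $\theta^\star=\sigma\theta/2$ and $\kappa_0=1/(2C_*^2)$. In this section, $\Sigma$ denotes the covariance of $x$.

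The base law $P_0$ has density $1+\varrho x_0y$ with respect to the uniform law on $\{-1,1\}^{p+1}$. Its coefficient is $\varrho e_0$. Each construction has two versions, given by
$$(U,q_U,a_U)=(y,\ q,\ 1)\qquad\text{or}\qquad(x_0,\ q^2,\ \varrho).$$
A perturbation of size $\eta$ will move the coefficient by order $a_U\eta$. We always restrict to $a_U\eta\le c\varrho$ for a small $c$. The formulas below show that this ensures the three properties.

Our attacks adapt the two-point argument of Chen, Gao and Ren (2018). Let $b\ge1$. Suppose two laws $Q_+,Q_-$ of one node's records are at total variation distance $0<t\le\alpha/20$. Under $Q_\pm$, make each worker Byzantine independently with probability $t/(1+t)$. A Byzantine worker follows the protocol on data drawn from $(Q_\mp-Q_\pm)_+/t$.

Under both hypotheses, every worker's data then have law $\max(Q_+,Q_-)/(1+t)$. Only the master's data differ, so any test has average error at least $(1-t)/2$. By Markov's inequality, the budget $b$ is exceeded with probability at most $1/20$. Hence, for some hypothesis and some fixed set $\mathcal B$ with $|\mathcal B|\le b$, the estimation error is at least half the separation with probability greater than $0.4$.

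### S3.2 Minimax Rate

*Proof of Theorem 4.* For the upper bound, use Theorem 2 with $\delta=1/4$ and sufficiently many rounds, noting that $\bar q\le1$. If its conditions fail, then $\Psi(q^2)$ is bounded below, and the zero estimate attains the stated rate. We turn to the lower bound.

*Bounded perturbations.* For $S\subseteq\{1,\dots,p-1\}$ with $|S|=s-1$, put $v=\mathbf 1_S/\sqrt{s-1}$ and $f(x)=\operatorname{sign}(v^\top x)$, with $\operatorname{sign}0=0$. Let $P_S$ have density
$$1+\varrho x_0y+\eta Uf(x)$$
with respect to the uniform law. This density lies in $[1/2,3/2]$ and is unchanged when all signs are flipped. Thus $P_S$ is centered and sub-Gaussian.

Under the uniform law, symmetry gives $\mathbb Exf(x)=\mu_sv$, where $\mu_s=\mathbb E|v^\top x|\in[c,1]$ by Khintchine's inequality. Put $z=\eta\mu_sv$. If $U=y$, then $\Sigma=I$ and $\theta=\varrho e_0+z$. If $U=x_0$, then
$$\Sigma=I+e_0z^\top+ze_0^\top,\qquad \mathbb Exy=\varrho e_0,\qquad \theta=\frac{\varrho(e_0-z)}{1-\|z\|_2^2}.$$

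Given the mask, the perturbation of the observed density is zero if $U$ is missing. Otherwise it is $\eta U$ times the uniform conditional mean of $f$ given the observed coordinates. Expand $f$ in Walsh characters. A character on a set $I$ survives with probability $q^{|I|}$, and $\widehat f(\varnothing)=0$. The observed base density is at least $3/4$, so one observed record satisfies
$$\mathrm{KL}(P_S\,\|\,P_0)\le\chi^2(P_S\,\|\,P_0)\le\tfrac43\eta^2\,\mathbb P(U\text{ is observed})\sum_{I\ne\varnothing}q^{|I|}\widehat f(I)^2\le2q_U\eta^2 .$$

By the sparse Varshamov–Gilbert bound, there are at least $\max\{8,\exp(cs\log(ep/s))\}$ sets $S$ whose vectors $v$ are $c$-separated. Their coefficients are $ca_U\eta$-separated. Fano's inequality, without any attack, gives error probability at least $1/2$ whenever
$$\eta\le c\sqrt{s\log(ep/s)/(Nq_U)}.\tag{S.9}$$
By Pinsker's inequality, the node laws under $P_S$ and $P_0$ are at distance at most $\eta\sqrt{nq_U}$. The attack in Section S3.1 therefore applies whenever
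$$\eta\le c\alpha/\sqrt{nq_U}.\tag{S.10}$$

*Rare large values.* Let $0<\epsilon\le1/20$ and $\eta=\epsilon\log(1/\epsilon)$. Under $P_\pm$, draw from $P_0$ with probability $1-\epsilon$. Otherwise set
$$(U,x_1)=\zeta\sqrt{\log(1/\epsilon)}\,(1,\pm1),$$
where $\zeta$ is a random sign, and set all other variables to zero. These laws are centered and have an absolute sub-Gaussian scale. With $d_0=1-\epsilon+\eta$, their coefficients are
$$\varrho e_0\pm\frac\eta{d_0}e_1\quad(U=y),\qquad\qquad \frac{\varrho(d_0e_0\mp\eta e_1)}{d_0+\eta}\quad(U=x_0).$$
The separation is again at least $ca_U\eta$.

The two rare components have the same observed law unless both $U$ and $x_1$ are observed. The node laws are therefore at distance at most $nq_U\epsilon$, and the attack applies when $\epsilon\le\alpha/(20nq_U)$. Since $\epsilon\log(1/\epsilon)$ is continuous and increasing on this range, we may take any
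$$\eta\le c\min\Big\{1,\ \frac\alpha{nq_U}\log\Big(1+\sqrt{\frac{nq_U}\alpha}\Big)\Big\}.\tag{S.11}$$

In each of (S.9)–(S.11), take the largest permitted $\eta$ with $a_U\eta\le c\varrho$. The best of the three bounds gives $\mathcal M\ge c\sigma\min\{\varrho,a_U\Psi(q_U)\}$. Taking the better of the two choices of $U$ proves the theorem. ∎

### S3.3 Low-Degree Bound

*Proof of Theorem 5.* Under $\mathbb P_0$, all records come from $P_0$. Put $U'=y$ if $U=y$, and $U'=(x_0-\varrho y)/2$ if $U=x_0$. Then $|U'|\le1$, and in the second case $\mathbb E(U'\mid y)=0$.

For $|a|\le1$ and $S\subseteq\{1,\dots,p-1\}$, let $P_{S,a}$ have density $\prod_{l\in S}(1+aU'x_l)$ with respect to $P_0$. Under $\mathbb P_1$, choose $S$ uniformly among the sets of size $s-1$. Honest nodes use $a=a_0$, and fabricating workers use $a=a_1=-a_0(20/\alpha-1)$. A worker's random value of $a$ then has mean zero.

With $\lambda=nq_U\ge1$, require $a_0^2\le c\alpha/(d\lambda\sqrt m)$. Since $\alpha\sqrt m\ge1$, a small $c$ ensures
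$$a_0^2\le a_1^2\le\frac1{d\lambda},\qquad \mathbb Ea^2\le\frac1{e\,d\lambda\sqrt m}.\tag{S.12}$$

*Separation.* Put $z=a_0\mathbf 1_S$ and $\eta=\|z\|_2$. Given $(x_0,y)$, the other honest covariates are independent signs with mean vector $U'z$, so the honest law is sub-Gaussian. The matrix $\Sigma-I$ is supported on the block $\{0\}\cup S$ and has norm at most $\eta+\eta^2$. Moreover,
$$\Sigma(\theta-\varrho e_0)=\mathbb E\{x(y-\varrho x_0)\}=z\,\mathbb E\{U'(y-\varrho x_0)\}.$$
The last expectation is $1-\varrho^2$ if $U=y$, and $-\varrho(1-\varrho^2)/2$ if $U=x_0$. Thus $\theta$ is $s$-sparse and $\|\theta-\varrho e_0\|_2\asymp a_U\eta$. The largest permitted $a_0$ and the better choice of $U$ give the stated separation.

*Second moments.* Let $\mathcal L_I$ be the likelihood ratio of all observed records when the planted set is $I$. Suppose $1\le j=|I|\le d$. For one observed record, expand the product density over the observed coordinates of $I$. The inner product of the likelihood ratios with parameters $a$ and $a'$ equals $F(aa')$, where
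$$F(t)=\sum_{i=0}^j\binom ji q^ic_it^i,\qquad c_i=\mathbb E_0\big[\mathbb E_0\{(U')^i\mid y,M_0,M_0x_0\}^2\big].$$
We have $c_0=1$ and $0\le c_i\le1$. If $U=x_0$, then also $c_1\le q$. Hence $q^ic_i\le q_U$ for all $i\ge1$. At $t_0=1/(d\lambda)$,
$$F(t_0)^n\le\exp\{\lambda(e^{jt_0}-1)\}\le e^2 .$$

Write $F(t)^n=\sum_if_it^i$, where $f_0=1$ and $f_i\ge0$. Since $\mathbb Ea=0$, (S.12) bounds the second moment of a worker's likelihood ratio by
$$\sum_if_i(\mathbb Ea^i)^2\le1+(\mathbb Ea^2)^2\sum_{i\ge2}f_it_0^{i-2}\le1+\frac1m .$$
The master contributes $F(a_0^2)^n\le e^2$. Independence across nodes gives $\mathbb E_0\mathcal L_I^2\le e^3$.

*Projection.* Under $\mathbb P_0$, the observed columns $1,\dots,p-1$, including their masks, are independent of each other and of the remaining data. Integrating out column $l$ turns $\mathcal L_S$ into $\mathcal L_{S\setminus\{l\}}$. The Hoeffding decomposition over these columns is therefore
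$$\mathcal L_S=\sum_{I\subseteq S}\mathcal L^{(I)},\qquad \mathcal L^{(I)}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\mathcal L_{I'} .$$
The components are orthogonal and do not depend on $S$. Also $\mathcal L^{(\varnothing)}=1$ and $\mathbb E_0(\mathcal L^{(I)})^2\le\mathbb E_0\mathcal L_I^2$.

A monomial of degree at most $d$ involves at most $d$ columns, so it is orthogonal to every component with $|I|>d$. Since $\mathbb P(I\subseteq S)\le(s/p)^{|I|}$, Cauchy–Schwarz gives
$$(\mathbb E_1f-\mathbb E_0f)^2\le e^3\operatorname{Var}_0(f)\sum_{j=1}^d\binom{p-1}j\Big(\frac sp\Big)^{2j}\le e^3\big(e^{s^2/p}-1\big)\operatorname{Var}_0(f).$$
The theorem follows because $s^2\le p$. ∎
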